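# Near-Optimal Worst-Case Rematerialization for Minor-Free Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rematerialization saves memory by recomputing intermediate values. We determine its worst-case cost, up to a factor $n^{o(1)}$, on $n$-node computation graphs that exclude a fixed nonplanar minor, a family that includes planar graphs. Tensors have unit size and operations have unit cost. For $\sqrt n\log^3 n\le S\le n$, every such graph of maximum indegree $d$ has a schedule with peak memory $S+d$ and length $n^{2+o(1)}/S$. The schedule can be found in expected polynomial time. Planar graphs can require length $\Omega(n^2/S)$, and they can require memory $\Omega(\sqrt n)$. We also show that small separators alone cannot give this result. For bounded-indegree graphs that can be drawn with one crossing per edge, the worst-case length at memory $\sqrt n\log^3 n$ is $n^{(1/2+o(1))\log\log n}$.

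## 1 Introduction

A computation whose intermediate values do not fit in memory can often still be run, by discarding some values and recomputing them later. This is useful only if the recomputation is affordable. For a chain of layers it is: logarithmic memory costs a logarithmic factor in time [5, 11]. Kumar, Purohit, Svitkina, Vee, and Wang [13] gave a guarantee for general graphs. With unit sizes and bounded indegree, they schedule a graph of treewidth $k$ in memory $O(k\log n)$ and length $n^{O(\log k)}$. They asked which structural property really governs rematerialization.

Their length bound stops being polynomial when the graph has two large dimensions. For example, a stacked recurrent network unrolls into a grid, and a grid can have treewidth $\Theta(\sqrt n)$. The same difficulty appears in the work of Lipton and Tarjan [15]. They showed that memory $O(\sqrt n)$ suffices for every planar graph of bounded indegree, but their recursion gives length $n^{O(\log n)}$. For polynomial length they used memory $O(n^{2/3})$. In both papers, the computation may cross a separator once for each separator node, and every crossing restarts a recursive computation.

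We show that these restarts can be avoided in any graph that excludes a fixed minor. Informally, with unit sizes and costs, once the memory $S$ exceeds $\sqrt n$ by a polylogarithmic factor, length $n^{2+o(1)}/S$ suffices. This is optimal up to the $o(1)$, already for planar graphs. Table 1 compares the bounds.

| Source | Graphs | Memory | Length |
|---|---|---|---|
| Lipton and Tarjan [15] | planar | $O(\sqrt n)$ | $n^{O(\log n)}$ |
| Lipton and Tarjan [15] | planar | $O(n^{2/3})$ | $O(n^{5/3})$ |
| Kumar et al. [13] | minor-free | $O(\sqrt n\log n)$ | $n^{O(\log n)}$ |
| Theorem 11 | minor-free | $O(n^{2/3})$ | $n^{4/3+o(1)}$ |
| Theorem 11 | minor-free | $O(\sqrt n\log^3 n)$ | $n^{3/2+o(1)}$ |
| Corollary 15 | minor-free | $\sqrt n\log^{\varepsilon} n$ | $n^{O_\varepsilon(1)}$ |
| Corollary 15 | minor-free | $O(\sqrt n)$ | $n^{O(\log\log\log n)}$ |

Table 1: Upper bounds for unit sizes, unit costs, bounded indegree, and a fixed excluded minor.

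The algorithm divides the graph into small connected cells and permanently stores the boundaries of a few random cells. Consider a connected part of the computation that visits many cells. It must meet many of the random ones. If many disjoint parts did so, they would form a dense minor together with those cells. So there are few such parts, and everything else can be grouped into small subproblems with little overlap.

This argument uses more than separators, and it has to. In a *1-planar* graph, which can be drawn with at most one crossing per edge, every $t$-node subgraph has treewidth $O(\sqrt t)$, just as in a planar graph. Yet we construct 1-planar graphs of degree three that need length $n^{(1/2-o(1))\log\log n}$ at memory $\sqrt n\,\mathrm{polylog}\,n$, and we prove a matching upper bound. Thus two graph classes with the same order of treewidth at every scale can have polynomial and superpolynomial rematerialization cost, respectively.

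## 2 Preliminaries

### 2.1 Computation Graphs and Schedules

A *computation graph* is a directed acyclic graph $G=(V,E)$ with at most $n$ nodes and maximum indegree $d$. We fix a topological order of $V$. An *interval* is a set of nodes that are consecutive in this order. Logarithms are base two, except for $\ln$, and $n$ is sufficiently large.

A *schedule* starts with empty memory. Each step discards any set of held nodes and then computes a node whose in-neighbors are all held. That node becomes held. The *length* is the number of steps, and the *memory* is the largest number of nodes held at once. This is the model of [13] with unit sizes and costs, also known as the black pebble game. For other sizes and costs, our upper bounds hold after multiplying by the largest size and cost.

A *sweep* is a schedule that computes every node. Our upper bounds produce sweeps. Our lower bounds hold even when only one final node is required.

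The first lemma lets us treat a small set of nodes as if their values were given. It underlies the separator algorithms of [13, 15], and Bilardi and De Stefani [3, Lemma 7] state it in nearly this form.

**Lemma 1** (Pinning)**.** *If $G-X$ has a sweep of length $T$ and memory $M$, then $G$ has a sweep of length at most $(|X|+1)T+|X|$ and memory at most $M+|X|+d$.*

*Proof.* Compute the nodes $x\in X$ in topological order and never discard them. To compute $x$, run the given sweep, omitting the nodes that follow $x$ in the topological order and keeping the in-neighbors of $x$. Every node of $X$ needed during this run is already held. After computing $x$, discard all nodes outside $X$. When all of $X$ is held, run the whole sweep once more. $\square$

### 2.2 Minors and Separators

Adjacency, connectivity, and minors refer to the underlying simple undirected graph. We write $N(U)$ for the set of neighbors of $U$ outside $U$, and $N[U]=U\cup N(U)$.

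Fix $h$. Hidden constants may depend on $h$. There is a constant $c$ such that every $K_h$-minor-free graph with $t\ge1$ nodes has the following properties.

* **(F1)** It has at most $ct$ edges [16].
* **(F2)** It has a nonempty set of at most $c\sqrt t$ nodes whose removal leaves components with at most $2t/3$ nodes. Such a set can be found in polynomial time [1].

We need two standard consequences of (F1); see, for example, [10].

**Lemma 2.** *Let $H$ be a $K_h$-minor-free bipartite graph with sides $A$ and $B$.*

*(a) The nodes of $B$ of degree at least $2c$ have total degree at most $2c|A|$.*

*(b) The distinct sets among $N(b)$, $b\in B$, have total size $O(|A|)$.*

*Proof.* (a) If there are $k$ such nodes with total degree $e$, then $e\le c|A|+ck\le c|A|+e/2$.

(b) Keep one node of $B$ for each distinct nonempty neighborhood. Build a graph $H'$ on $A$ by considering the kept nodes in turn. If $N(b)$ contains two nodes that are not yet adjacent in $H'$, join one such pair. Then $H'$ is a minor of $H$, so at most $c|A|$ kept nodes add an edge. The neighborhood of every other kept node is a clique of $H'$. By (F1), $H'$ is $2c$-degenerate, so it has at most $2^{2c}|A|$ nonempty cliques. Hence $O(|A|)$ nodes were kept, and (F1) bounds their total degree. $\square$

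Call a graph *separable* if all its subgraphs have separators as in (F2), for a fixed constant $c$. Decompose a separable graph recursively into *regions*. Its components are regions. From each region $R$ remove a separator, and declare the remaining components to be regions. Give each node $v$ in the separator of $R$ the *weight*
$$\omega(v)=\sqrt{|R|}.$$
Every node receives a weight between $1$ and $\sqrt n$. The weight of a set is the sum of the weights of its nodes.

For $\tau>0$, let $Z_\tau=\{v:\omega(v)>\tau\}$. The components of $G-Z_\tau$ are the *$\tau$-cells*. They are exactly the maximal regions with at most $\tau^2$ nodes. This is the usual recursive division [9, 15]. The purpose of the weights is that every set $P$ contains at most $\omega(P)/\tau$ nodes of $Z_\tau$, for all $\tau$ at once.

**Lemma 3.** *In a separable graph, $|Z_\tau|\le c_1|V|/\tau$ for a constant $c_1\geq 1$. Moreover, $\omega(V)=O(n\log n)$, and every $\tau$-cell has weight $O(\tau^2\log n)$.*

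*Proof.* For each $j\ge0$, the regions with size in $((3/2)^j\tau^2,(3/2)^{j+1}\tau^2]$ are disjoint. Each has a separator of size at most $c|R|/((3/2)^{j/2}\tau)$. Summing over these regions and over $j$ proves the first claim. The separator of a region $R$ has weight at most $c|R|$, and each node lies in $O(\log n)$ regions. This proves the other two claims. $\square$

## 3 Efficient Rematerialization via Random Cells

In this section $G$ is $K_h$-minor-free and $\sqrt n\log^3 n\le S\le n$. We find a set $X$ of roughly $n/S$ nodes such that $G-X$ has a sweep of almost linear length in memory $o(S)$. Lemma 1 then gives the main theorem.

### 3.1 Covers and Batches

Our recursion divides a set of nodes into overlapping parts. The overlaps are what gets rematerialized.

**Definition 4.** *A* cover *of $P\subseteq V$ relative to $X$, with* interface *$Y$, is a sequence of parts $P_1,\dots,P_t$ with union $P$ and the following property. If $(u,v)$ is an edge of $G[P\setminus X]$ with $v\in P_j$ and $u\notin P_j$, then $u\in Y\cap(P_1\cup\dots\cup P_{j-1})$.*

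A cover relative to $X$ is also a cover relative to any superset of $X$. Replacing consecutive parts by their union also preserves the definition.

**Lemma 5.** *Given such a cover, suppose that each $G[P_j\setminus X]$ has a sweep of length $T_j$ and memory at most $M$. Then $G[P\setminus X]$ has a sweep of length $\sum_jT_j$ and memory at most $M+|Y|$.*

*Proof.* Run the sweeps in order. Keep every node of $Y$ once it is computed, and discard all other nodes between sweeps. Any input from outside the current part is then held when it is needed. $\square$

Many small computations may depend on the same earlier work. The next lemma groups them so that this work is repeated only a constant number of times on average.

**Lemma 6** (Batching)**.** *Let $H$ be a $K_h$-minor-free bipartite graph with sides $A,B$ and positive node weights $\omega$. Suppose that $\omega(N[b])\le W$ for all $b\in B$. In polynomial time, $B$ can be partitioned into batches $B_1,\dots,B_t$ such that*
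$$\omega(N[B_i])\le 3W\ \text{ for all } i,\qquad \sum_i\omega(N[B_i])=O(\omega(A\cup B)).$$

*Proof.* Number $A$ as $a_1,a_2,\dots$ in nonincreasing order of weight. The *word* of $b\in B$ lists its neighbors in this order. Sort $B$ lexicographically by word, so that the nodes sharing any prefix are consecutive.

For each distinct nonempty prefix, charge the weight of its last letter to the first node of $B$ that has this prefix. Also charge $\omega(b)$ to each $b$. No node is charged more than $W$.

Let $A_j=\{a_1,\dots,a_j\}$, and let $q_j$ be the number of distinct prefixes that end in $A_j$. Each is a prefix of one of the sorted sets $N(b)\cap A_j$. Lemma 2(b), applied to $H[A_j\cup B]$, gives $q_j=O(j)$. With the convention $\omega(a_{|A|+1})=0$, the prefixes contribute total charge
$$\sum_j q_j\bigl(\omega(a_j)-\omega(a_{j+1})\bigr)=O(\omega(A)).$$

Cut the sorted list into batches, closing a batch as soon as its charge reaches $W$. Every batch has charge at most $2W$. Each prefix occurring in a batch is either charged within the batch or is a prefix of the batch's first word. Thus $\omega(N[B_i])$ is at most $W$ plus the charge of $B_i$. This is at most $3W$. For every batch but the last, it is also at most twice the charge. The last batch contributes at most $\omega(A\cup B)$ to the sum. $\square$

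### 3.2 Choosing the Pinned Nodes

Set
$$s=S/\log n,\qquad \lambda=\sqrt{\log n}.$$
Choose $m_0=\Theta(n\log n)$ with $m_0\ge\omega(V)$, and let $m_i=m_0/\lambda^i$. Let $L$ be the first index with $m_L\le s$. Then $L=O(\log n/\log\log n)$. Level $i$ of the recursion handles sets of weight at most $m_i$.

When a level $i<L$ is fixed, we write
$$m=m_i,\qquad \tau=\frac ms,\qquad Z=Z_\tau,\qquad W=\frac{m}{6\lambda},\qquad p=\frac{48\ln n}{W},$$
and *cell* means $\tau$-cell. Since $m>s\ge\sqrt n\log^2 n$, we have $\tau>1$ and $W\ge\sqrt n$. By Lemma 3, every cell $Q$ satisfies
$$p\,\omega(Q)=O(\lambda m\log^2 n/s^2)=O(\lambda/\log n).$$
Consequently, for every node $v$ and every cell $Q$,
$$\omega(v)\le W,\qquad \omega(Q)\le 1/p\le W. \tag{1}$$

Draw a uniform number $r_Q\in[0,1]$ for each cell, independently across cells and levels. Let $X_i$ be the union of the sets $N(Q)$ over the level-$i$ cells with $r_Q\le p\,\omega(Q)$. Let $X_*$ be the set of nodes of indegree greater than $s/\lambda$, and put
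$$X=X_*\cup X_0\cup\dots\cup X_{L-1}.$$
All subproblems at one level will share the same numbers $r_Q$. This keeps $X$ small even though the subproblems overlap.

**Lemma 7.** *With probability $1-o(1)$, we have $|X|\le n\log^5 n/S$.*

*Proof.* Fix a level. Contract the cells and apply Lemma 2(a) with $A=Z$. The cells with $|N(Q)|\ge2c$ satisfy $\sum_Q|N(Q)|\le2c|Z|=O(n/\tau)$. Treating the other cells separately and using Lemma 3,
$$\mathbb E|X_i|\le\sum_Qp\,\omega(Q)|N(Q)|\le 2cp\,\omega(V)+O(p\tau^2\log n)\cdot O(n/\tau).$$
This is $O(p\tau n\log n)=O(\lambda n\log^2 n/s)$. By (F1), $|X_*|\le cn\lambda/s$. Hence $\mathbb E|X|=O(n\log^{4.5}n/S)$, and Markov's inequality completes the proof. $\square$

### 3.3 Splitting a Subproblem

Fix a level $i<L$ and a set $P$ with $\omega(P)\le m$. Call a cell $Q$ *sampled* if $r_Q\le p\,\omega(Q\cap P)$. Every sampled cell has $N(Q)\subseteq X_i$. Let $P'$ be the set of nodes of $P$ that lie in no sampled cell.

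A set $C\subseteq P'$ *touches* a cell $Q$ if $N[C]\cap Q\neq\emptyset$. Define
$$a(C)=\sum_{Q\text{ touched by }C}\omega(Q\cap P),\qquad w(C)=\omega(C)+a(C).$$
The quantity $w(C)$ will bound the weight of $C$ together with everything that must be recomputed for it. It is monotone in $C$.

A *component of an interval* $I$ is a connected component of $G[P'\cap I]$. Such a component $C$ is *heavy* if $w(C)>W$, and *light* otherwise. The following lemma is the main step.

**Lemma 8.** *With probability at least $1-2n^{-3}$, every family $\mathcal C$ of pairwise disjoint heavy components, of any intervals, satisfies $\sum_{C\in\mathcal C}w(C)=O(m)$.*

*Proof.* We show that two events hold with the stated probability:

1. At most $2pm$ cells are sampled.
2. Every component $C$ of an interval with $a(C)\ge W/2$ touches at least $p\,a(C)/4$ sampled cells.

The expected number of sampled cells is at most $pm$. By Chernoff's bound, the first event fails with probability at most $e^{-pm/3}\le n^{-3}$.

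For the second event, fix an interval $I$ and a node $v\in P\cap I$. We find the component of $v$ by a graph search that reveals, one cell at a time, whether cells are sampled. First reveal the cell containing $v$, if there is one, and stop if it is sampled. Whenever the search reaches a node, reveal all unrevealed cells that contain its neighbors. Then continue to its neighbors in $P'\cap I$. If $v\in P'$, the search finds the component $C$ of $v$ and reveals exactly the cells that $C$ touches.

Let $k$ be the number of revealed cells that are sampled, and let $\mu$ be the sum of the sampling probabilities of all revealed cells. By (1), $\mu=p\,a(C)$ when the search has found $C$. Revealing a cell with sampling probability $q$ multiplies $2^{-k}e^{\mu/2}$ by a factor whose conditional expectation is $(1-q/2)e^{q/2}\le1$. So at the end of the search,
$$\mathbb E\bigl[2^{-k}e^{\mu/2}\bigr]\le1.$$
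If $C$ violates the second event, then $\mu\ge24\ln n$ and $k<\mu/4$, so $2^{-k}e^{\mu/2}\ge e^{\mu/4}\ge n^6$. This has probability at most $n^{-6}$. A union bound over at most $n^3$ pairs $(I,v)$ finishes the probability estimate.

Now assume both events. Disjointness gives $\sum_{C\in\mathcal C}\omega(C)\le m$, so it remains to bound the sum of the $a(C)$. A heavy component with $a(C)<W/2$ has $a(C)<\omega(C)$. Such components contribute at most $m$.

Contract each remaining member of $\mathcal C$ and each sampled cell. These sets are connected and pairwise disjoint, so the bipartite graph between them is a minor of $G$. In it, $C$ has degree at least $p\,a(C)/4\ge6\ln n\ge2c$. Lemma 2(a) gives
$$\sum_C p\,a(C)/4\le 2c\cdot2pm.$$
So these components contribute at most $16cm$. $\square$

**Lemma 9.** *If the conclusion of Lemma 8 holds, then in polynomial time one can find a cover of $P$ relative to $X_*\cup X_i$ with $O(\lambda\log\lambda)$ parts, each of weight at most $m/\lambda$, and an interface of size $O(s)$.*

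*Proof.* Scan the topological order, growing an interval until it first has a heavy component. Call its last node a *pivot*, and start a new interval after it. The heavy components found in this way are disjoint. By Lemma 8, there are $O(m/W)=O(\lambda)$ pivots.

The individual pivots and the maximal intervals without pivots partition $V$ into $O(\lambda)$ intervals. Make these, in order, the leaves of a balanced binary tree of depth $O(\log\lambda)$. Identify each tree node with the union of the leaves below it, which is an interval. A leaf that is not a pivot has no heavy component.

Let $Y$ consist of $Z\cap P$ and the in-neighbors of every pivot that is not in $X_*$. Then
$$|Y|\le m/\tau+O(\lambda)\cdot s/\lambda=O(s).$$

We now output the parts. First output $Q\cap P$ for each sampled cell $Q$. Then call `Split`$(P',V)$, given in Algorithm 1. A node of $P'$ is *old* if it belongs to a part that has already been output.

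---

**Algorithm 1:** `Split`$(C,I)$, where $I$ is a tree node and $C$ is a union of components of $I$.

1. If $I$ is a pivot leaf, output $C$ if it is nonempty, and return.
2. Let $O$ be the current set of old nodes. Let $B$ be the set of light components of $I$ contained in $C$. Let $A$ be the set of components of $G[O\setminus Z]$ adjacent to a member of $B$.
3. Contract the members of $A$ and $B$, keeping their weights, and apply Lemma 6 to the bipartite graph between them. For each batch, output the union of its members and their neighbors in $A$.
4. For each heavy component $C'$ of $I$ contained in $C$, call `Split`$(C'\cap I_1,I_1)$ and then `Split`$(C'\cap I_2,I_2)$. Here $I_1$ and $I_2$ are the earlier and later children of $I$.

---

*Invariants.* The following statements hold by induction over the execution.

* The old nodes are closed under taking in-neighbors in $P'$.
* When a call starts, no node of $C$ is old, and every in-neighbor of $C$ in $P'\setminus C$ is old.
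* The nodes that a call makes old are exactly those of $C$.

Indeed, there are no edges between distinct components of $I$, so they can be handled in any order. There are also no edges from $I_2$ to $I_1$, so both recursive calls start as required.

*Lemma 6 applies.* The members of $A\cup B$ are disjoint and connected, so the contracted graph is a minor of $G$. Each member of $A$ avoids $Z$ and therefore lies in $Q\cap P$ for a single cell $Q$. Every adjacent member of $B$ touches this cell. Hence the closed neighborhood of $C'\in B$ has weight at most $w(C')\le W$. Likewise, the whole contracted graph has weight at most $w(C)$.

*The parts form a cover.* Distinct cells are not adjacent. An edge between a sampled cell and $P'$ has an endpoint in $X_i$. So we need only consider edges $(u,v)$ within $P'$ that enter a part from outside it.

If the part was output in step 1, then $u$ is old, and $u\in Y$ unless $v\in X_*$. If the part was output in step 3, then $u\in O$ by the invariants. Suppose that $u\notin Z$. Then the component of $u$ in $G[O\setminus Z]$ either contains $v$ or is adjacent to the member of $B$ that contains $v$. In both cases $u$ belongs to the part, a contradiction. So $u$ is an old node of $Z\cap P\subseteq Y$, as required.

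*Weights.* By (1) and Lemma 6, every part has weight at most $3W$. The sampled cells and the parts from step 1 contribute total weight at most $m$. Step 3 of a call contributes $O(w(C))$.

The first call has $w(P')\le2m$. Every other call is one of two calls made for a heavy component $C'$, and its set $C$ satisfies $w(C)\le w(C')$. The heavy components at any one depth of the tree are disjoint. Applying Lemma 8 at each depth shows that all parts together have weight $O(m\log\lambda)$.

Finally, merge consecutive parts, closing a group as soon as the sum of its weights reaches $3W$. This leaves $O(m\log\lambda/W)=O(\lambda\log\lambda)$ parts, each of weight at most $6W=m/\lambda$. $\square$

### 3.4 The Complete Schedule

**Theorem 10.** *Fix $h$. Let $G$ be a $K_h$-minor-free computation graph with at most $n$ nodes, and let $\sqrt n\log^3 n\le S\le n$. In expected polynomial time one can find a set $X$ with $|X|\le n\log^5 n/S$, and a sweep of $G-X$ with memory $O(S/\log\log n)$ and length $n^{1+O(\log\log\log n/\log\log n)}$.*

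*Proof.* Start with $V$ at level $0$. Apply Lemma 9 to each set at level $i<L$, and make its parts sets at level $i+1$. As long as all applications succeed, level $i$ has at most $(c_2\lambda\log\lambda)^i$ sets, for a constant $c_2$. Note that
$$(c_2\log\lambda)^L=n^{O(\log\log\log n/\log\log n)},\qquad \lambda^L\le\lambda m_0/s\le n.$$
So there are at most $n^{1+o(1)}$ sets in all.

The sets at level $i$ depend only on the random numbers of earlier levels. Conditioning on those numbers, Lemma 8 applies to each of them. By a union bound and Lemma 7, with probability $1-o(1)$ all applications succeed and $X$ has the required size. The size of $X$ and the two events in the proof of Lemma 8 can be checked in polynomial time. We restart if a check fails.

A set $P$ at level $L$ has $|P|\le\omega(P)\le m_L\le s$. Sweep $G[P\setminus X]$ in topological order without discarding anything. Combine these sweeps by Lemma 5. Each level adds $O(s)$ memory, for a total of $O(Ls)=O(S/\log\log n)$. The length is at most
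$$(c_2\lambda\log\lambda)^Lm_L=(c_2\log\lambda)^Lm_0. \qquad\square$$

**Theorem 11** (Main theorem)**.** *Fix $h$. Let $G$ be a $K_h$-minor-free computation graph with at most $n$ nodes and maximum indegree $d$. For every $S$ with $\sqrt n\log^3 n\le S\le n$, there is a sweep of $G$ with memory at most $S+d$ and length at most $n^{2+o(1)}/S$. It can be found in expected polynomial time.*

*Proof.* Apply Lemma 1 to Theorem 10. Since $|X|\le n\log^5 n/S\le S/\log n$, the memory is $o(S)+d$. The length is at most $(|X|+1)n^{1+o(1)}\le n^{2+o(1)}/S$. $\square$

## 4 Trading Memory for Schedule Length

### 4.1 Optimality

The additive term $d$ in Theorem 11 is necessary. Memory $\Omega(\sqrt n)$ can also be necessary, since Cook's pyramid graphs are planar and need this much regardless of length [7]. A standard kind of pebbling argument shows that the length bound is nearly tight.

**Proposition 12.** *For every integer $1\le S\le n/2$, there is a planar computation graph with at most $n$ nodes and indegree at most two whose final node requires at least $n^2/(32S)$ steps in memory $S$.*

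*Proof.* Take a grid with $2S$ columns and $r=\lfloor n/(2S)\rfloor\ge n/(4S)$ rows. Direct the columns upward and the rows alternately left and right. The graph has a Hamiltonian path, and the final node is its end. The first computations of the nodes occur in the order of this path.

Let phase $i$ end at the first computation of the last node of row $i$. At the start of this phase, at least $S$ columns contain no held node. Each must be computed from the bottom up to row $i$ during the phase. The length is therefore at least $S(1+\dots+r)\ge n^2/(32S)$. $\square$

A minor-closed class of unbounded treewidth contains all planar graphs [18]. So every proper minor-closed class either has bounded treewidth, the case treated in [13], or has the following trade-off. For indegree two and $\sqrt n\log^3 n+2\le S\le n/2$, its worst-case length in memory $S$ is $n^{2\pm o(1)}/S$.

### 4.2 Training Graphs

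The training graph of a planar network need not exclude a fixed minor, because backward operations read forward values. However, for a network of bounded degree, the backward pass by itself is a reversed copy of the forward graph, and the training graph has bounded indegree. This is enough for polynomial length.

**Corollary 13.** *Let $G$ have bounded indegree. Suppose that $V$ is partitioned into $V_1,V_2$, with no edge from $V_2$ to $V_1$, and that both $G[V_i]$ are $K_h$-minor-free. The edges from $V_1$ to $V_2$ may be arbitrary. For $\sqrt n\log^3 n\le S\le n$, the graph $G$ has a sweep with memory $S$ and length $n^{3+o(1)}/S^2$.*

*Proof.* Apply Theorem 10 to $G[V_1]$ and $G[V_2]$, and let $X$ be the union of the two deleted sets. Divide the second sweep into blocks of $\lfloor S/(4d)\rfloor$ steps. Before each block, run the first sweep and keep the at most $S/4$ nodes of $V_1\setminus X$ that the block reads. (If there are no blocks, run the first sweep once.) This sweeps $G-X$ in memory $S/4+o(S)$ and length $n^{2+o(1)}/S$. Now apply Lemma 1. $\square$

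In particular, such a training graph can be executed exactly in memory $\sqrt n\log^3 n$ and length $n^{2+o(1)}$.

### 4.3 Smaller Memory

To approach memory $\sqrt n$, we first apply a few rounds of the classical separator recursion. Let $\alpha_0=(8c_1)^2$, with $c_1$ from Lemma 3.

**Lemma 14.** *Let $G$ be separable, let $S=\alpha\sqrt n$ with $\alpha\ge\alpha_0$, and let $j\ge1$ be an integer with $jd\le S/4$. Let $\theta\ge1$. Suppose that every subgraph with $t\le S^2/\alpha^{2^j}$ nodes has a sweep with memory $S/4$ and length at most $\theta t$. Then $G$ has a sweep with memory $S$ and length at most $\theta S^jn$.*

*Proof.* Put $y=8c_1/\alpha\le\alpha^{-1/2}$ and $\tau_i=Sy^{2^i}/(c_12^{i+3})$. Then
$$\tau_0^2=n,\qquad \tau_j^2\le S^2/\alpha^{2^j},\qquad c_1\tau_i^2/\tau_{i+1}=S/2^{i+2}.$$
By Lemma 3, a subgraph with at most $\tau_i^2$ nodes has a set of at most $S/2^{i+2}$ nodes whose removal leaves components with at most $\tau_{i+1}^2$ nodes. Sweep these components recursively, one after another, and apply Lemma 1.

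Each of the $j$ rounds multiplies the length per node by at most $S$. The total memory is at most $S/4+\sum_{i<j}(S/2^{i+2}+d)\le S$. $\square$

**Corollary 15.** *Let $G$ be $K_h$-minor-free with bounded indegree. For every fixed $0<\varepsilon\le1/2$, it has a sweep with memory $\sqrt n\log^\varepsilon n$ and length $n^{O(\log(1/\varepsilon))}$. It also has a sweep with memory $O(\sqrt n)$ and length $n^{O(\log\log\log n)}$.*

*Proof.* Take $\alpha=\log^\varepsilon n$ or $\alpha=\alpha_0$. In Lemma 14, choose the least $j\ge1$ with $\alpha^{2^j}\ge64\log^6 n$. The relevant subgraphs then have $\sqrt t\log^3 t\le S/8$. If $t$ exceeds a constant, Theorem 11 sweeps them in memory $S/8+d\le S/4$ and length at most $t^2$. Smaller subgraphs need no rematerialization. So we may take $\theta=n$, and the length is at most $n^{j+2}$. The two choices of $\alpha$ give $j=O(\log(1/\varepsilon))$ and $j=O(\log\log\log n)$, respectively. $\square$

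## 5 Superpolynomial Length via Crossings

The 1-planar graphs are separable. They have linearly many edges and hence linearly many crossings. One can therefore turn crossings into nodes, take a planar separator that balances the original nodes, and replace each crossing in it by the endpoints of its two edges. We show that Lemma 14 is essentially optimal for this class.

Fix a memory bound $S$. Let $U\ge32S$ and $\rho\ge2$ be powers of two, and let $\ell\ge1$ satisfy $\rho^{2^{\ell+1}}\le U$. Define
$$b_j=U/\rho^{2^j}\quad(0\le j\le\ell),\qquad k_j=U/(2b_{j+1})\quad(0\le j<\ell).$$
These are powers of two, and
$$k_j\text{ divides }b_j,\qquad k_jb_{j+1}\ge16S,\qquad k_jb_{j+1}^2=b_j^2/2. \tag{2}$$

We construct graphs $G_j$ with $b_j$ designated *outputs*. The graph $G_\ell$ consists of $b_\ell$ isolated outputs. For $j<\ell$, the graph $G_j$ consists of $k_j$ copies of $G_{j+1}$ and $b_j$ new directed paths, called *chains*. Say that $v$ *reads* $u$ if there is an edge $(u,v)$. For $1\le t\le b_j$, chain $t$ has the following nodes, in order:

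* a source;
* $t-1$ nodes that read the last nodes of chains $1,\dots,t-1$, respectively;
* $b_{j+1}$ nodes, called its *tail*, that read the respective outputs of copy $t\bmod k_j$.

The outputs of $G_j$ are the last nodes of its chains. The final node of $G_0$ is its last output. Computing it requires computing all outputs of $G_0$.

**Lemma 16.** *Consider a segment of a schedule with memory $S$, and a copy of $G_j$. Suppose that at most $b_j/4$ nodes of the copy are held at the start, and that each of its outputs is held at some moment of the segment, possibly the start. Then at least $T_j=\prod_{i=j}^{\ell}(b_i/8)$ steps of the segment compute nodes of the copy.*

*Proof.* For $j=\ell$, at least $3b_\ell/4$ outputs must be computed.

Let $j<\ell$. Call a chain *clean* if none of its nodes is held at the start. All nodes of a clean chain are computed in the segment, and their first computations in the segment occur in order. If $t'<t$ and both chains are clean, then the output of chain $t'$ is computed before any node in the tail of chain $t$.

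Divide the chains into $b_j/k_j$ *rounds* of $k_j$ consecutive chains. The chains in a round read distinct copies of $G_{j+1}$. At most $b_j/4$ chains are not clean, so at least half of the rounds have at least $k_j/2$ clean chains.

For each such round, consider the following window of steps. It starts with the first computation of any tail node of its clean chains. It ends with the first computation of the output of its last clean chain. By the ordering above, the windows are disjoint.

Just before a window, at most $4S/b_{j+1}\le k_j/4$ copies of $G_{j+1}$ contain more than $b_{j+1}/4$ held nodes. Every copy read by a clean chain of the round has each of its outputs held at some moment of the window. So the induction hypothesis applies to at least $k_j/4$ disjoint copies in each window. The number of steps is at least
$$\frac{b_j}{2k_j}\cdot\frac{k_j}{4}\cdot T_{j+1}=T_j.\qquad\square$$

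An *expansion* of a graph replaces the edges leaving each node $u$ by a directed tree rooted at $u$. The out-neighbors of $u$ are leaves of this tree, and all its other non-root nodes are new *relays* of $u$. A schedule for an expansion gives a schedule for the original graph with no greater length or memory: hold $u$ whenever $u$ or one of its relays is held.

**Lemma 17.** *There is an absolute constant $\kappa$ such that $G_0$ has a 1-planar expansion with at most $\kappa b_0^2$ nodes, indegree at most two, and total degree at most three.*

*Proof.* We draw an expansion of $G_j$ in a rectangle. Each output will have a relay leaf on the right side, in order from top to bottom. Let $D_j$ be the total number of nodes and crossings. Clearly $D_\ell=O(b_\ell)$ is possible.

For $j<\ell$, draw $b_j$ horizontal lines across the top of the rectangle, one for each output. Below them, place the $k_j$ drawings for $G_{j+1}$ side by side, with a gap to the right of each. Extend the output relays of each copy across its gap as $b_{j+1}$ horizontal lines.

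Draw the chains as disjoint narrow U-shaped curves, each in the vertical strip of the gap of the copy that it reads. The left arm of chain $t$ descends through all $b_j+b_{j+1}$ horizontal lines. Where it crosses a line that it must read, put a relay on the line and a chain node on the arm, next to the crossing, and join them by an edge. The right arm is an edge from the last node of the chain up to a relay on top line $t$. Direct that line away from this relay, ending at a relay leaf on the right side.

The degree bounds hold by construction. Each chain adds $O(b_j+b_{j+1})=O(b_j)$ nodes and crossings. Hence
$$D_j\le k_jD_{j+1}+O(b_j^2).$$
By (2), this says $D_j/b_j^2\le\frac12D_{j+1}/b_{j+1}^2+O(1)$, so $D_0=O(b_0^2)$. Finally, subdivide each edge between consecutive crossings. This adds $O(D_0)$ relays and makes the drawing 1-planar. $\square$

**Theorem 18.** *Let $S=\alpha\sqrt n$ with $\alpha_0\le\alpha\le\sqrt n$, and put*
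$$\gamma=\tfrac12\log\left(\frac{\log n}{\log\alpha}\right).$$
*Every separable computation graph with at most $n$ nodes and bounded indegree has a sweep with memory $S$ and length at most $n^{\gamma+O(1)}$. Conversely, there is a 1-planar computation graph with at most $n$ nodes and total degree at most three whose final node requires at least $n^{\gamma-O(1)}$ steps in memory $S$.*

*Proof.* For the upper bound, apply Lemma 14 with the least $j\geq 1$ such that $\alpha^{2^j}\ge S^2$. Then $j=2\gamma+O(1)$. The relevant subgraphs have at most one node, so we may take $\theta=1$. By minimality, $\alpha^j\le\alpha^{2^j}\le S^4\le n^4$. The length is therefore at most $nS^j=n^{1+j/2}\alpha^j\le n^{\gamma+O(1)}$.

For the lower bound, we may assume that $\gamma$ exceeds a large constant, since otherwise the claim is trivial. Let $U$ be the least power of two that is at least $32S$. Let $\rho\ge2$ be the least power of two with $\kappa U^2/\rho^2\le n$. Then $\rho=O(\alpha)$. The largest $\ell$ with $\rho^{2^{\ell+1}}\le U$ satisfies $\ell\ge2\gamma-O(1)$.

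The expansion in Lemma 17 has at most $n$ nodes. By Lemma 16, the number of steps needed to compute its final node is at least
$$\prod_{j=0}^{\ell}\frac{b_j}{8}=\frac{U^{\ell+1}}{8^{\ell+1}\rho^{2^{\ell+1}-1}}\ge\frac{(U/8)^\ell}{8}\ge\frac{n^{\ell/2}}{8}\ge n^{\gamma-O(1)}.\qquad\square$$

When $\alpha$ is at most polylogarithmic, $\gamma=(1/2-o(1))\log\log n$. Thus at memory $\Theta(\sqrt n\log^3 n)$ and bounded indegree, allowing one crossing per edge raises the worst-case length from $n^{3/2+o(1)}$ to $n^{(1/2+o(1))\log\log n}$.

## 6 Related Work

The closest results are those of Lipton and Tarjan [15] and Kumar et al. [13], listed in Table 1. Repeating the separator step of [15], as in Lemma 14, gives polynomial length at memory $n^{1/2+\varepsilon}$, with an exponent that grows as $\varepsilon$ tends to zero. Theorem 18 shows that no argument using only separability can avoid this growth. Bilardi and De Stefani [3] improved the planar memory bound from $O(\sqrt n+d\log n)$ to $O(\sqrt n+d)$ and extended it to bounded genus, without a polynomial length bound. Our treatment of nodes of large indegree follows theirs.

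Checkpointing for chains is due to Griewank [11] and was developed for deep networks by Chen et al. [5]. Other work optimizes the schedule of a given graph, by integer programming [12] or by dynamic programming when the treewidth, memory budget, and number of recomputations are bounded [8]. Our results concern the worst case over a graph class.

Superpolynomial pebbling trade-offs for general graphs are classical [4, 14, 17]. The construction in Section 5 uses an idea of Carlson and Savage [4], in which paths repeatedly read all outputs of a recursively defined graph. Here the number of copies and their sizes are chosen so that the graph has only linearly many crossings.

Sampling and then applying a sparsity bound, as in Lemma 8, is in the spirit of Clarkson and Shor [6]. For planar directed reachability, Asano et al. [2] achieved polynomial time with roughly $\sqrt n$ space. That problem asks for a single path, whereas a schedule must supply every input of each operation it executes.

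## 7 Conclusions

For unit-size, unit-cost computation graphs that exclude a fixed minor, memory $S+d$ suffices for length $n^{2+o(1)}/S$ whenever $\sqrt n\log^3 n\le S\le n$. This is nearly optimal in the worst case. It fails for 1-planar graphs, so it cannot be derived from bounds on treewidth or separators.

Two gaps remain. For planar graphs at memory $O(\sqrt n)$, we prove length $n^{O(\log\log\log n)}$ and do not know whether polynomial length is possible. For training graphs, Corollary 13 is a factor of about $n/S$ above the planar lower bound. Our guarantees are asymptotic, and we have not evaluated the algorithm experimentally.

## References

[1] N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *Journal of the AMS*, 1990.

[2] T. Asano, D. Kirkpatrick, K. Nakagawa, and O. Watanabe. $\tilde O(\sqrt n)$-space and polynomial-time algorithm for planar directed graph reachability. *MFCS*, 2014.

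[3] G. Bilardi and L. De Stefani. A universal bound on the space complexity of directed acyclic graph computations. arXiv:2410.20547, 2024.

[4] D. Carlson and J. Savage. Extreme time-space tradeoffs for graphs with small space requirements. *Information Processing Letters*, 1982.

[5] T. Chen, B. Xu, C. Zhang, and C. Guestrin. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.

[6] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

[7] S. Cook. An observation on time-storage trade off. *Journal of Computer and System Sciences*, 1974.

[8] I. Fomin, I. Koryabkin, and B. Sheludko. Peak-memory schedules you can trust: Exact realization, certified optimality, and the limits of recomputation for inference. arXiv:2610.23328, 2026.

[9] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 1987.

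[10] J. Gajarský et al. Kernelization using structural parameters on sparse graph classes. *Journal of Computer and System Sciences*, 2017.

[11] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.

[12] P. Jain et al. Checkmate: Breaking the memory wall with optimal tensor rematerialization. *MLSys*, 2020.

[13] R. Kumar, M. Purohit, Z. Svitkina, E. Vee, and J. R. Wang. Efficient rematerialization for deep networks. *NeurIPS*, 2019.

[14] T. Lengauer and R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 1982.

[15] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 1980.

[16] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 1967.

[17] W. Paul and R. Tarjan. Time-space trade-offs in a pebble game. *Acta Informatica*, 1978.

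[18] N. Robertson and P. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 1986.
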